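# Learning from Ordered Answer Sets with Polynomial Overhead over the Shortest Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the soundness and completeness theorem for ILASP2, the algorithm of Law, Russo and Broda for learning answer set programs with weak constraints. We present a randomised algorithm that always returns exactly the optimal inductive solutions. When a call to an ASP solver counts as one step, its expected time on every task is polynomial in the size of the ground task and the length of the *shortest possible* run of ILASP2. It is in fact polynomial in a quantity that can be exponentially smaller: the size of the smallest circuit that supplies the necessary violating reasons. The algorithm accepts noisy and context-dependent examples, and does not need to list the search space. A variant gives a corresponding guarantee against the later conflict-driven ILASP algorithms. We exhibit preference learning tasks that the new algorithm solves in expected polynomial time, but on which every run of those algorithms is exponential. We also prove nearly matching limits on further improvement.

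**Keywords:** Inductive Logic Programming, Answer Set Programming, Preference Learning, Computational Complexity

## 1 Introduction

Weak constraints allow an answer set program to say which of its solutions are better than others. Law, Russo and Broda (2015) showed how Inductive Logic Programming (ILP) can recover such programs from examples of preferences. They introduced the framework $ILP_{LOAS}$ and the algorithm ILASP2. Their Theorem 5 states that ILASP2, if it terminates, returns the set of optimal inductive solutions. Termination is guaranteed when the background knowledge and the whole search space together have a finite grounding.

Later work added contexts and noise (Law et al. 2016, 2018b), and led to the conflict-driven algorithms ILASP3 and ILASP4. Under the same kind of finiteness assumption, these terminate and return one optimal solution when there is one (Law 2023, Theorem 2). Neither theorem relates the work done on a task to the work that the task requires. The gap can be exponential: ILASP2 may record exponentially many violating reasons when one would have been enough.

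In this paper we close that gap up to a polynomial, with time measured relative to an ASP solver. There are four results.

1. We give an algorithm that is sound and complete for the set of optimal solutions. On each task it has only polynomial overhead over the shortest run of ILASP2 (Theorems 1 and 3). It grounds one hypothesis at a time, so it also solves satisfiable function-free tasks with infinite search spaces.
2. A variant finds one optimal solution. It has only polynomial overhead over any learner that works from violating reasons and breaks ties between hypotheses at random, however well that learner chooses its reasons (Theorems 4 and 5).
3. No converse simulation exists. There are tasks with one ordering example that the new algorithm solves in expected polynomial time, while all such learners need exponentially many reasons (Theorem 6).
4. With high probability, the number of reasons in the output can be kept within a factor $\ell+1$ of the minimum, where $\ell$ is the optimal length. A factor $\ell^{1-\varepsilon}$ would collapse the polynomial hierarchy. A deterministic algorithm with our time bound would imply $S_2^P=P^{NP}$ (Theorem 7).

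The method of sampling with an NP oracle comes from learning theory and complexity theory, and Section 6 identifies what we take from that work.

Section 2 recalls the learning framework. Section 3 introduces refuters, which measure how hard it is to certify the answer to a task. Section 4 presents the algorithms, and Section 5 compares them with the ILASP family. Related work and conclusions follow, and the proofs are in the appendix.

## 2 Background

Programs consist of normal rules, choice rules, hard constraints and weak constraints. We write $AS(P)$ for the answer sets of $P$. A weak constraint has the form $:\sim body.\,[w@l,t_1,\dots,t_o]$. The cost of an answer set at level $l$ is the sum of the weights of the distinct tuples $(w,l,t_1,\dots,t_o)$ belonging to ground weak constraints whose bodies it satisfies. We write $A_1\succ A_2$ if the costs of $A_1$ and $A_2$ differ at some level, and $A_1$ is cheaper at the highest such level. For ground programs, both $A\in AS(P)$ and $A_1\succ A_2$ can be checked in polynomial time.

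We use the noisy, context-dependent framework of Law et al. (2018b). A *context-dependent partial interpretation* (CDPI) consists of two sets of ground atoms $e^{inc},e^{exc}$ and a program $C$ without weak constraints. Given programs $B$ and $H$, its *accepting answer sets* are the $A\in AS(B\cup C\cup H)$ with $e^{inc}\subseteq A$ and $e^{exc}\cap A=\emptyset$. When $C$ is empty we write the CDPI as $\langle e^{inc},e^{exc}\rangle$.

**Definition 1.** A *task* is a tuple $T=\langle B,S_M,E^+,E^-,O^b,O^c\rangle$. Here $B$ is a program and $S_M$ is a set of rules, each with a positive integer length. The positive and negative examples $E^+,E^-$ are finite sets of CDPIs. The brave and cautious orderings $O^b,O^c$ are finite sets of pairs of CDPIs. Each example has a penalty, which is a positive integer or $\infty$.

A *hypothesis* is a finite $H\subseteq S_M$, and $|H|$ is the total length of its rules. A *witness* for an example under $H$ is:

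- an accepting answer set, for a positive or negative example;
- a pair $A_1,A_2$ of accepting answer sets of the two CDPIs with $A_1\succ A_2$, for a brave ordering;
- such a pair with $A_1\not\succ A_2$, for a cautious ordering.

Positive examples and brave orderings are *existential*: they are covered if they have a witness. Negative examples and cautious orderings are *universal*: they are covered if they have none. The *score* $s(H)$ is $|H|$ plus the penalties of the uncovered examples. The *inductive solutions* are the hypotheses of finite score, and $Opt$ is the set of solutions of least score.

An $ILP_{LOAS}$ task has empty contexts and infinite penalties. An $ILP_{LAS}$ task also has no orderings.

We write $\#X$ for the cardinality of $X$ and $\|T\|\ge2$ for the size of the input, with numbers in binary. The input includes an upper bound $U$ on finite scores, which may be $\infty$. We put
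$$\ell=\min\{U,\ \min_H s(H)\}$$
and assume $\ell<\infty$. Thus $\ell$ is the optimal score if $T$ is satisfiable, and $U$ otherwise. The set of hypotheses of length at most $t$ is $\mathcal H_t$.

**Definition 2.** A *presentation* of a class of tasks gives the hypotheses of each task distinct natural numbers as codes. It also gives each task a non-decreasing integer function $N(t)\ge\|T\|+\log_2(t+1)$. The condition $N(t)\le n$ must be decidable in time polynomial in $\|T\|$, $n$ and $\log(t+1)$. Whenever it holds, we require the following.

1. Every member of $\mathcal H_t$ has a code below $2^n$, which we regard as an $n$-bit string.
2. In time polynomial in $n$, one can decide whether an $n$-bit string codes some $H\in\mathcal H_t$. If it does, one can compute in the same time $H$, $|H|$ and, for each context $C$, a ground program with the answer sets and costs of $B\cup C\cup H$.

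We fix a presentation. All polynomials below depend only on it, and not on the task.

**Example 1.** A task is *listed* if $S_M$ is given as a list of $m<\|T\|$ rules, and the input contains finite groundings of the programs $B\cup C\cup S_M$, with each ground rule labelled by its origin. This is the setting of the ILASP termination results. We use characteristic vectors as codes, and take $U$ to be the sum of all rule lengths and finite penalties. Then $N(t)=\|T\|+\lceil\log_2(t+1)\rceil$ will do, and $N(\ell)=O(\|T\|)$.

A function-free task may instead be given by a mode bias, with lengths counted in literals. We then code $H$ by its text, with rules sorted and variables numbered in order of occurrence. If the number of variables per rule is bounded by a constant, naive grounding makes $N(t)$ polynomial in $\|T\|+t$, even though $S_M$ can be exponentially large. Without that bound $S_M$ can be infinite, but $N(t)$ is still finite, being at most exponential in such a polynomial.

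A *solver* takes a ground normal program and returns an arbitrary answer set, or reports that there is none. Existence of answer sets is NP-complete (Marek and Truszczyński 1991), so a solver can solve any NP search problem. Throughout the paper, **time includes writing the queries, and the solver answers each query in one step**. Polynomial time therefore means polynomially many calls on programs of polynomial size.

Finally we recall how ILASP2 works (Law et al. 2015, Section 4). It keeps a set of witnesses for universal examples, called violating reasons. A hypothesis is *remaining* if it covers all existential examples and no stored reason is a witness under it. It is *violating* if it covers all existential examples but fails a universal one. While some shortest remaining hypothesis is violating, ILASP2 takes one such hypothesis and stores one reason for its failure. It then returns the shortest remaining hypotheses.

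## 3 Learning with Refuters

We first separate the information that ILASP2 collects from the order in which it happens to collect it. We also allow the reasons to be computed from the hypothesis.

**Definition 3.** A *reason* is a universal example together with an interpretation or a pair of interpretations. It is *valid* for $H$ if the latter is a witness for the example under $H$. A *refuter* maps each hypothesis to a finite set of reasons. We use two classes of refuters.

- A *list* returns the same reasons for every hypothesis. Its size is the number of reasons.
- A *circuit* is a Boolean circuit that reads bits of the code of $H$, padded with zeros. Its output is parsed as a set of reasons, with ill-formed parts ignored. Its size is the length of its description.

A refuter may return invalid reasons. These do no harm, because validity can be checked.

**Definition 4.** A set $\Gamma$ of refuters *exposes* an example for $H$ if some member of $\Gamma$ returns, on input $H$, a reason for that example which is valid for $H$. The *estimate* $s_\Gamma(H)$ is $|H|$ plus the penalties of the uncovered existential examples and of the exposed universal examples. We put
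$$R_t(\Gamma)=\{H: s_\Gamma(H)\le t\},\qquad V_t(\Gamma)=\{H\in R_t(\Gamma): s_\Gamma(H)<s(H)\}.$$
We call $\Gamma$ *complete* if $V_\ell(\Gamma)=\emptyset$.

We write $\gamma$ for $\{\gamma\}$ in this notation. Clearly $s_\Gamma\le s$ and $R_t(\Gamma)\subseteq\mathcal H_t$. If $\Gamma$ is complete, then $R_\ell(\Gamma)=Opt$.

Let $\kappa(T)$ be the least size of a complete list, and $\sigma(T)$ the least size of a complete circuit. Both exist because $\mathcal H_\ell$ is finite. A list can be written as a circuit with constant output, so $\sigma(T)$ is at most polynomial in $N(\ell)$ and $\kappa(T)$. In statements that hold for either class, $\mu(T)$ stands for $\kappa(T)$ or $\sigma(T)$ as appropriate.

**Example 2.** In the task $T_k$, a week is either free or has exactly $k$ of its $2k$ slots filled. The background knowledge is
$$0\{work\}1.\qquad k\{slot_1,\dots,slot_{2k}\}k\leftarrow work.\qquad duty_i\leftarrow work.\quad(1\le i\le k)$$
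The search space consists of the weak constraints
$$w_0=\ :\sim duty_1,\dots,duty_k.\,[1@0,0]\qquad\text{and}\qquad w_i=\ :\sim slot_i.\,[1@0,i]\quad(1\le i\le 2k),$$
of lengths $k$ and $1$. There are two positive examples, $e_1=\langle\emptyset,\{work\}\rangle$ and $e_2=\langle\{work\},\emptyset\rangle$, and one cautious ordering $\langle e_1,e_2\rangle$. All penalties are infinite.

The only optimal solution is $\{w_0\}$. A hypothesis that penalises $k$ of the slots is refuted only by the week that fills the other $k$. A complete list must therefore contain $\binom{2k}{k}$ reasons. A small circuit does the same job by filling $k$ slots that the hypothesis does not penalise.

The first theorem relates these notions to ILASP2.

**Theorem 1.** Every terminating run of ILASP2 on a listed $ILP_{LOAS}$ task $T$ has at least $\kappa(T)$ iterations.

Existence of solutions for propositional tasks is $\Sigma_2^P$-complete (Law et al. 2015, Theorem 3). We can also determine its complexity when unsatisfiability has a small refuter. A promise problem is in *promise-$S_2^P$* if there is a polynomial-time predicate $P(x,y,z)$, with $y$ and $z$ of polynomial length, such that yes-instances satisfy $\exists y\forall z\,P$ and no-instances satisfy $\exists z\forall y\,\neg P$. The languages of this kind form the class $S_2^P$. It is known that $P^{NP}\subseteq S_2^P\subseteq ZPP^{NP}$ (Russell and Sundaram 1998; Cai 2007).

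**Theorem 2.** For either class of refuters, the following problem is complete for promise-$S_2^P$. Given a listed task $T$ and a unary number $k$, with the promise that $T$ is satisfiable or $\mu(T)\le k$, decide whether $T$ is satisfiable. For lists, hardness holds for propositional $ILP_{LAS}$ tasks with $k=1$.

A learner that wants only one solution need not remove every violating hypothesis at level $\ell$. It is enough that solutions are not rare among the hypotheses that are left.

**Definition 5.** For a class of refuters, $\tau(T)$ is the least integer $k\ge1$ for which some refuter $\gamma$ of size at most $k$ satisfies
$$R_{\ell-1}(\gamma)=\emptyset\qquad\text{and}\qquad \#R_\ell(\gamma)\le k\cdot\#Opt.$$

A complete refuter satisfies both conditions, so $\tau(T)\le\max\{1,\mu(T)\}$.

## 4 Algorithm

ILASP2 looks at one violating hypothesis and accepts any reason for it. Our algorithm looks at a random sample of violating hypotheses, and asks the solver for a smallest refuter that deals with all of them. There are few small refuters. One that succeeds on the sample is therefore very likely to succeed on most of the set from which the sample came.

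The algorithm knows neither $\ell$ nor $\mu(T)$. It works with a budget $n$, which it doubles when necessary. Let $p(n)$ be a non-decreasing polynomial bounding the bit length of any reason that is valid for a member of $\mathcal H_t$ with $N(t)\le n$. The *candidates* for budget $n$ are the refuters of size at most $n$ in the chosen class. For lists we also require each reason to have at most $p(n)$ bits. There are at most $2^{d(n)}$ candidates, for a polynomial $d$.

**Definition 6.** Let $n\ge2$ be a power of two, and let $Y\subseteq\{0,1\}^n$ be non-empty. A *draw* from $Y$ chooses $j\in\{1,\dots,2n\}$ and then an affine map $h:\mathbb F_2^n\to\mathbb F_2^j$, both uniformly. If exactly one $y\in Y$ has $h(y)=0$, the draw returns $y$. Otherwise it returns nothing. A *sample* of $Y$ is the set of results of
$$q=16n^2\,(d(n)+4n)$$
independent draws.

Algorithm 1 gives the procedure. The first budget $n_1$ is the least power of two that is at least $\|T\|$. Lemma 2 in the appendix shows how the solver carries out each step.

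**Algorithm 1**

```
procedure CLEAR(t, n)
    if N(t) > n then return nil
    Γ = ∅
    while V_t(Γ) ≠ ∅ do
        X = a sample of V_t(Γ), plus one member found by the solver
        γ = a smallest candidate with X ∩ V_t(γ) = ∅
        if there is no such candidate then return nil
        Γ = Γ ∪ {γ}
    return Γ

procedure LEARN-ALL(T)
    for n = n₁, 2n₁, 4n₁, ... do
        lo = 0;  hi = min(U, 2ⁿ)
        while lo ≤ hi do
            t = ⌊(lo + hi)/2⌋;  Γ = CLEAR(t, n)
            if Γ = nil or R_{t−1}(Γ) ≠ ∅ then hi = t − 1
            else if R_t(Γ) = ∅ and t < U then lo = t + 1
            else return (t, Γ)
```

The following is our main result.

**Theorem 3.** Fix either class of refuters, and let $T$ be any task with $\ell<\infty$. For all random choices and all solver answers, LEARN-ALL$(T)$ terminates and returns $(\ell,\Gamma)$ with $\Gamma$ complete. Hence $R_\ell(\Gamma)$ is exactly the set of optimal inductive solutions. Moreover:

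1. The expected time is polynomial in $N(\ell)$ and $\mu(T)$.
2. With probability at least $1-2^{-\|T\|}$, the time is polynomial in these quantities and $\Gamma$ has at most $1+\log_{\|T\|}\#\mathcal H_\ell$ members, each of size at most $\mu(T)$. For a listed task this is at most $1+\min\{\ell,m\}$ members.
3. The optimal solutions can then be enumerated with delay polynomial in $N(\ell)$ and the length of the description of $\Gamma$.

Theorems 1 and 3 give the comparison announced in the introduction. If *some* run of ILASP2 on $T$ has $k$ iterations, then LEARN-ALL takes expected time polynomial in $\|T\|$ and $k$, with either class of refuters. With lists, it returns at most $(\ell+1)k$ reasons with high probability.

Circuits give more. Suppose that, on some family of tasks, a witness for each uncovered universal example of each $H\in\mathcal H_\ell$ can be found in time polynomial in $N(\ell)$ without a solver. Writing that procedure as a circuit shows that $\sigma(T)$ is polynomial in $N(\ell)$. LEARN-ALL is then polynomial on the family without being told the procedure. If $NP\subseteq P/poly$, circuits for finding witnesses exist for all tasks. So any lower bound for the circuit version that is superpolynomial in $N(\ell)$ would prove $NP\not\subseteq P/poly$.

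To find a single solution we sample from $R_t(\Gamma)$ and test the sampled hypotheses, as in Algorithm 2.

**Algorithm 2**

```
procedure PROBE(t, n)
    if N(t) > n then return nil
    Γ = ∅
    repeat 1 + 512·q·n³·(n+1) times
        if R_t(Γ) = ∅ then return empty
        X = a sample of R_t(Γ)
        if some H ∈ X has s(H) ≤ t then return H
        if some candidate γ has X ∩ R_t(γ) = ∅ then Γ = Γ ∪ {γ}
    return nil

procedure LEARN-ONE(T)
    for n = n₁, 2n₁, 4n₁, ... do
        lo = 0;  hi = min(U, 2ⁿ)
        while lo ≤ hi do
            t = ⌊(lo + hi)/2⌋
            if PROBE(t, n) = empty then lo = t + 1 else hi = t − 1
        if lo > U then return unsatisfiable
        if some call returned an H with s(H) = lo then return H
```

**Theorem 4.** Fix either class of refuters, and let $T$ be any task with $\ell<\infty$. LEARN-ONE$(T)$ returns an optimal inductive solution, or reports that there is none. Its answer is always correct, and its expected time is polynomial in $N(\ell)$ and $\tau(T)$.

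The proofs of Theorems 3 and 4 use the answer set semantics only to check witnesses. With disjunctive rules that check is in coNP, so every query is in $\Sigma_2^P$. Existence of answer sets for disjunctive programs is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Both theorems therefore extend to disjunctive tasks, given a solver for disjunctive programs.

## 5 Comparison with the ILASP Algorithms

To treat the successors of ILASP2 together, we describe what they have in common. All tasks in this section are listed.

**Definition 7.** A *reason-driven learner* keeps a list $\gamma$ of reasons and a function $est\le s_\gamma$ on hypotheses. In each iteration it may enlarge $\gamma$ and change $est$ in any way that preserves this inequality. If $est$ is infinite everywhere, it stops and reports unsatisfiability. Otherwise it proposes a hypothesis $H$ that minimises $est$, and it stops with $H$ if $est(H)=s(H)$. The *cost* of a run is the larger of the number of proposals and the final size of $\gamma$.

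This cost is generous to the learner. The effort spent on choosing reasons is free, and so is all reasoning about existential examples.

ILASP2i fits the definition, with $\gamma$ containing the reasons found by its calls to ILASP2. In conflict-driven ILP, $est$ is the score according to the current coverage constraints. The built-in conflict analyses of ILASP3 and ILASP4 obtain the constraints for universal examples by translating explicit answer sets, and these play the role of $\gamma$. A user-supplied conflict analysis need not fit the definition, and we make no claim about one that does not.

**Theorem 5.** Suppose a reason-driven learner chooses each proposal uniformly among the minimisers of $est$. If it stops on $T$ with cost at most $k\ge1$ with probability at least $1/2$, then $\tau(T)\le2k$ for lists. Consequently LEARN-ONE takes expected time polynomial in $\|T\|$ and $k$, with either class of refuters.

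In particular, any cost bound that such a learner guarantees under all choices of proposal carries over to LEARN-ONE, up to a polynomial. The next theorem shows that there is no simulation in the other direction. Its second part shows that choosing reasons at random does not bring ILASP2 close to $\kappa$.

**Theorem 6.**

1. On the task $T_k$ of Example 2, which has $2k+1$ rules in its search space, every run of ILASP2 has at least $\binom{2k}{k}$ iterations. Every terminating run of a reason-driven learner has cost at least $\binom{2k}{k}/(k+1)$. With circuits, LEARN-ALL takes expected time polynomial in $k$.
2. There are $ILP_{LOAS}$ tasks $T'_k$, of size polynomial in $k$, with $\kappa(T'_k)=1$ and the following property. If ILASP2 chooses each reason uniformly among those valid for its current hypothesis, then it makes at least $\binom{2k}{k}$ iterations with probability at least $1-4^{-k}$.

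Three features of our guarantees might seem avoidable: the factor $\ell+1$, the use of randomness, and the uniform choice of proposals in Theorem 5. The last theorem gives an obstacle to improving each.

**Theorem 7.** Consider algorithms for listed propositional $ILP_{LAS}$ tasks.

1. Fix $0<\varepsilon<1$ and a positive integer $c$. Suppose an algorithm, with probability at least $1/2$, outputs a complete list of size at most $c\,\ell^{1-\varepsilon}\kappa(T)^c$ in time polynomial in $\|T\|$ and $\kappa(T)$. Then $\Sigma_2^P\subseteq RP^{NP}$.
2. Suppose a deterministic algorithm decides satisfiability in time polynomial in $\|T\|$ and $\kappa(T)$. Then $S_2^P=P^{NP}$.
3. Suppose an algorithm, with probability at least $1/2$, finds a solution in polynomial time on every satisfiable task on which some run of a reason-driven learner has cost 1. Then $\Sigma_2^P\subseteq RP^{NP}$.

The inclusion $\Sigma_2^P\subseteq RP^{NP}$ gives $\Sigma_2^P\subseteq P^{NP}/poly$. By the relativised theorem of Karp and Lipton (1980), the polynomial hierarchy then collapses to its third level.

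## 6 Related Work

The closest results are the correctness theorems for ILASP2, ILASP2i and conflict-driven ILP (Law et al. 2015, 2016; Law 2023). Those papers support their efficiency claims mainly by experiment. Law et al. (2018a, 2018b) determine the worst-case complexity of verification and satisfiability. We know of no earlier algorithm for these frameworks whose cost is bounded, task by task, in terms of the shortest run of ILASP2.

Borelli and Dovier (2026) solve a Learning from Answer Sets task with a single disjunctive encoding. This hands the whole $\Sigma_2^P$ problem to the solver, whereas our queries for non-disjunctive tasks are in NP. FastLAS (Law et al. 2020) and Popper (Cropper and Morel 2021) avoid listing the search space, for more restricted classes of tasks.

The mechanism inside CLEAR is not new. Solving a random subproblem and repeating on what it leaves unsolved is the method of Clarkson (1995), and the counting step is the Occam argument of Blumer et al. (1987). Our draws use the isolation method of Valiant and Vazirani (1986). Sampling with an NP oracle was used to learn circuits by Bshouty et al. (1996) and Köbler and Watanabe (1998). It was used to solve succinctly described games by Cai (2007) and Fortnow et al. (2008).

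Closest in method is the work of Juba and Meel (2025). They synthesise Skolem functions in time polynomial in the smallest sufficient set of witnesses, and they learn small circuits for uniquely defined outputs. The first of these results corresponds to CLEAR with lists, on a noise-free task at a fixed level $t$. Here the reasons need not be unique in the circuit case, examples carry penalties, and a small refuter is promised only up to an unknown optimal level. Theorem 4 also applies when no small complete refuter exists.

The lower bounds have precedents as well. Theorem 6 counts the responses that an opponent is forced to use, as Beyersdorff et al. (2019) do for quantified Boolean formulas. Theorem 7(1) follows the pattern of Umans (1999) for succinct covering problems. Our reduction uses the saturation technique of Eiter and Gottlob (1995) to make a reason independent of the hypothesis it refutes.

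## 7 Conclusion and Future Work

We have shown that sound and complete learning from ordered answer sets is possible with polynomial overhead over the shortest run of ILASP2, and sometimes with exponentially less work than any of its runs. The guarantee extends to contexts, noise and unlisted search spaces. A variant of it covers the conflict-driven algorithms.

The results are theoretical. They bound the number and size of solver calls, and not the time spent inside the solver. The polynomials are large, and we have not implemented the algorithms. The soundness of CLEAR does not depend on the sample size, so a natural next step is to try it with small samples and restricted classes of circuits.

## Appendix A Proofs

### A.1 Estimates, solver queries and samples

**Lemma 1.**

1. The sets $R_t(\Gamma)$ and $V_t(\Gamma)$ can only grow when $t$ increases, and can only shrink when $\Gamma$ is enlarged.
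2. If $V_t(\Gamma)=\emptyset$ and $u\le t$, then $R_u(\Gamma)=\{H:s(H)\le u\}$.
3. Suppose $N(\ell)\le n$, and let $\gamma$ be a refuter of size at most $n$. Then some candidate of no greater size has the same sets $R_t$ and $V_t$ as $\gamma$ for all $t\le\ell$.

*Proof.* If $\Gamma\subseteq\Gamma'$, then $s_\Gamma\le s_{\Gamma'}\le s$, which gives (1). For (2), we have $s_\Gamma\le s$ everywhere and $s_\Gamma=s$ on $R_t(\Gamma)$. For (3), a circuit of size at most $n$ is already a candidate. From a list, delete the reasons that are valid for no member of $\mathcal H_\ell$. The result is a candidate with the same estimates on $\mathcal H_\ell$. ∎

**Lemma 2.** Suppose $N(t)\le n$. Each of the following takes time polynomial in $n$ and the length of its input.

1. Finding a member of $R_t(\Gamma)$ or $V_t(\Gamma)$ whose code satisfies a given Boolean circuit, or showing that there is none.
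2. Making a draw from either set.
3. Computing $s(H)$ for $H\in\mathcal H_t$.
4. Given $X\subseteq\mathcal H_t$, finding a smallest candidate $\gamma$ with $X\cap V_t(\gamma)=\emptyset$, or showing that there is none. The same holds with $R_t$ in place of $V_t$.

*Proof.* By Definition 2, witnesses under $H\in\mathcal H_t$ have polynomial length and can be checked in polynomial time. So the examples that $\Gamma$ exposes for $H$ can be computed without the solver.

For $R_t(\Gamma)$, guess the code of some $H\in\mathcal H_t$, a set $D$ of existential examples, and a witness for each member of $D$. Add to $|H|$ the penalties of the existential examples outside $D$ and of the exposed examples, and check that the sum is at most $t$. Some guess succeeds for $H$ exactly when $s_\Gamma(H)\le t$.

For $V_t(\Gamma)$, also guess a witness for a universal example that is not exposed. Penalties are positive and $s_\Gamma(H)$ is finite, so such a witness exists exactly when $s_\Gamma(H)<s(H)$. Thus (1) is an NP search problem.

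For (2), apply (1) to find a member with $h(y)=0$, and again to look for a different one. For (3), ask for a witness for each example in turn.

For (4), first find which examples each $H\in X$ covers, as in (3). With this information, membership of $H$ in $V_t(\gamma)$ or $R_t(\gamma)$ can be computed from $\gamma$ in polynomial time. Finding a suitable candidate of a given size is therefore an NP search problem. Try the sizes $0,\dots,n$ in order. ∎

**Lemma 3.**

1. A draw returns each $y\in Y$ with probability at least $1/(16n\,\#Y)$ and at most $2/\#Y$.
2. Fix at most $2^{d(n)}$ subsets of $Y$. With probability at least $1-2^{-4n}$, a sample meets each of them that has more than $\#Y/n$ elements.

*Proof.* Any three distinct points of $\mathbb F_2^n$ are affinely independent. So, for fixed $j$, the values of $h$ at up to three distinct points are uniform and independent.

There is a $j$ with $2\#Y\le2^j<4\#Y$, and it satisfies $1\le j\le n+1\le2n$. It is chosen with probability $1/(2n)$. Given this choice, the union bound shows that $y$ is the only zero of $h$ in $Y$ with probability at least
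$$2^{-j}\,(1-\#Y\cdot2^{-j})\ge\frac1{8\#Y}.$$
This gives the lower bound.

The upper bound is trivial if $\#Y\le2$. Otherwise fix any $j$ and condition on $h(y)=0$. The number of other zeros in $Y$ is a sum of pairwise independent indicators. It has mean $\lambda=(\#Y-1)2^{-j}$ and variance at most $\lambda$. By Chebyshev's inequality it is zero with probability at most $1/\lambda$. Hence $y$ is returned with probability at most $2^{-j}/\lambda=1/(\#Y-1)\le2/\#Y$.

For (2), each draw hits a given subset with more than $\#Y/n$ elements with probability at least $1/(16n^2)$. All $q$ draws miss it with probability at most $e^{-d(n)-4n}$. Now take a union bound over the subsets. ∎

The result of a draw is determined by $Y$, $j$ and $h$. Lemma 3 therefore holds however the solver chooses its answers.

### A.2 Proof of Theorem 3

*Each call of CLEAR terminates.* Call one pass through its loop a *round*. A round that does not return nil removes the non-empty set $X$ from $V_t(\Gamma)$, by Lemma 1(1). That set starts with at most $2^n$ members.

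*Any returned answer is correct.* Suppose CLEAR$(t,n)$ returns a set $\Gamma$, so that $V_t(\Gamma)=\emptyset$. Since $t\le U$, Lemma 1(2) gives
$$R_{t-1}(\Gamma)\ne\emptyset\iff t>\ell,$$
$$\big(R_t(\Gamma)=\emptyset\text{ and }t<U\big)\iff t<\ell.$$
So LEARN-ALL returns after such a call exactly when $t=\ell$. In that case $\Gamma$ is complete and $R_\ell(\Gamma)=\{H:s(H)\le\ell\}=Opt$.

*A large enough budget succeeds.* Let $n\ge n^*=\max\{N(\ell),\mu(T)\}$. By Lemma 1(3) there is a complete candidate $\gamma^*$ of size $\mu(T)$. For $t\le\ell$ we have $N(t)\le n$ and $V_t(\gamma^*)=\emptyset$. So CLEAR$(t,n)$ can return nil only when $t>\ell$.

Also $\ell<2^n$, by Definition 2. The condition $lo\le\ell\le hi$ therefore holds at the start of the binary search, and every step preserves it. Hence the algorithm returns at this budget. The last budget used is less than $2n^*$, and each budget involves at most $n+1$ calls of CLEAR.

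*Each call has few rounds.* Consider a round that starts with $Y=V_t(\Gamma)$. Call it *good* if its sample meets every set $Y\cap V_t(\gamma)$, for $\gamma$ a candidate, that has more than $\#Y/n$ elements. By Lemma 3, whatever happened earlier, the round is good with probability at least $1-2^{-4n}$.

Suppose a good round adds $\gamma$. The sample misses $V_t(\gamma)$, so
$$\#V_t(\Gamma\cup\{\gamma\})\le\#\big(Y\cap V_t(\gamma)\big)\le\#Y/n.$$
Consequently, whenever a round begins, the number of earlier good rounds in the same call is at most
$$\log_n\#\mathcal H_t\le n.\tag{$*$}$$

*Part 1.* Let $r\ge2n$. If a call begins round $r+1$, then by $(*)$ at least $r/2$ of its first $r$ rounds were not good. This has probability at most $2^r(2^{-4n})^{r/2}\le2^{-r}$. By Lemma 2, a call with $r$ rounds and the tests that follow it take time polynomial in $n$ and $r$. So each call has expected time polynomial in $n$. Summing over calls and budgets gives a polynomial in $n^*$.

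*Part 2.* Consider the event that, in every call, each of the first $n+1$ rounds that takes place is good. It fails with probability at most
$$\sum_{n\ge\|T\|}(n+1)^2\,2^{-4n}\le\sum_{n\ge\|T\|}4^{-n}\le2^{-\|T\|}.$$
On this event, $(*)$ limits each call to $1+\log_n\#\mathcal H_t$ rounds, so the total time is polynomial in $n^*$. The last call has $t=\ell$ and $n\ge N(\ell)\ge\|T\|$, which gives the bound on $\#\Gamma$.

If $\mu(T)\le n$ in that call, then a complete candidate of size $\mu(T)$ is available in every round, and the smallest suitable candidate is no larger. If $\mu(T)>n$, then every candidate is smaller than $\mu(T)$. For a listed task,
$$\#\mathcal H_\ell\le\min\{(m+1)^\ell,2^m\}\le\|T\|^{\min\{\ell,m\}}.$$

*Part 3.* Traverse the binary tree of prefixes of $N(\ell)$-bit codes depth first. Use Lemma 2(1) to enter only those prefixes that extend to a member of $R_\ell(\Gamma)$. There are $O(N(\ell))$ such tests between consecutive outputs. ∎

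### A.3 Proof of Theorem 4

If PROBE$(t,n)$ returns *empty*, then no hypothesis has score at most $t$, because $s_\Gamma\le s$. So every hypothesis has score at least $lo$ at all times, and both kinds of answer are correct. By Lemma 2, the time spent at budget $n$ is always polynomial in $n$.

Now let $n\ge n^*=\max\{N(\ell),\tau(T)\}$. By Lemma 1(3), some candidate $\gamma^*$ satisfies the conditions of Definition 5 with $k=\tau(T)$. Fix $t\le\ell$ and put
$$Z=R_t(\gamma^*),\qquad G=\{H:s(H)\le t\}.$$
Then $\#Z\le n\,\#G$. Indeed $Z=\emptyset$ if $t<\ell$, and $G=Opt$ if $t=\ell$.

Consider a round of PROBE$(t,n)$ that starts with $Y=R_t(\Gamma)\ne\emptyset$, and note that $G\subseteq Y$. Say that the round *makes progress* if it returns a hypothesis or reduces $\#R_t(\Gamma)$ to at most $\#Y/n$. We claim that, whatever happened earlier, this has probability at least $\delta=1/(128qn^2)$.

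- Suppose $\#Z\ge\#Y/(8q)$. Then $\#G\ge\#Y/(8qn)$. By Lemma 3(1), the first draw returns a member of $G$ with probability at least $\delta$.
- Suppose $\#Z<\#Y/(8q)$. By Lemma 3(1), the sample meets $Z$ with probability at most $q\cdot2\#Z/\#Y<1/4$. Apply Lemma 3(2) to the sets $Y\cap R_t(\gamma)$ for all candidates $\gamma$. With probability at least $3/4-2^{-4n}\ge1/2$, the sample misses $Z$ and meets each of these sets that has more than $\#Y/n$ elements. If the round then returns no hypothesis, it adds some candidate $\gamma$, because $\gamma^*$ is suitable. The sample misses $R_t(\gamma)$, so $\#(Y\cap R_t(\gamma))\le\#Y/n$.

This proves the claim.

Divide all rounds but the last into $n+1$ blocks of $4n/\delta=512qn^3$ rounds each. The probability that some block is completed without progress is at most $(n+1)e^{-4n}$. After $n+1$ reductions by a factor $n$, the set $R_t(\Gamma)$ is empty, and the next round detects this. So PROBE$(t,n)$ returns nil with probability at most $(n+1)e^{-4n}$. With probability at least $1-(n+1)^2e^{-4n}\ge1-2^{-n}$, no call with $t\le\ell$ at this budget returns nil.

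Suppose that none does. If $T$ is unsatisfiable, then $U=\ell<2^n$ and every call returns *empty*. The search ends with $lo=U+1$, and the algorithm returns.

If $T$ is satisfiable, a call returns *empty* exactly when $t<\ell$. The search therefore ends with $lo=\ell$ and $hi=\ell-1$. Since $hi$ started at $\ell$ or more, there was a call with $t=\ell$. That call returned a hypothesis of score $\ell$, so again the algorithm returns.

Thus the algorithm passes beyond a budget $n\ge n^*$ with probability at most $2^{-n}$. Its expected time is at most
$$\mathrm{poly}(n^*)+\sum_{n\ge n^*}2^{-n}\,\mathrm{poly}(2n),$$
which is polynomial in $n^*$. ∎

### A.4 Proofs of Theorems 1, 5 and 6

*Proof of Theorem 1.* Let $\gamma$ be the list of reasons stored at the end of the run, each labelled with an example that it violates. Its size is at most the number of iterations. All penalties are infinite, so $s_\gamma(H)=|H|$ if $H$ is remaining, and $s_\gamma(H)=\infty$ otherwise.

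If no hypothesis remains, then $\gamma$ is complete. Otherwise the stopping condition says that all shortest remaining hypotheses are solutions, so their length is at least $\ell$. Any remaining hypothesis of length at most $\ell$ is then a shortest one, and hence a solution. So $V_\ell(\gamma)=\emptyset$ in this case too. ∎

*Proof of Theorem 5.* Suppose $T$ is unsatisfiable. Some run of cost at most $k$ ends with $est$, and hence $s_\gamma$, infinite everywhere. Then $R_\ell(\gamma)=\emptyset$, so $\tau(T)\le k$.

Suppose $T$ is satisfiable and $\tau(T)>2k$. Since $est\le s$, the minimum of $est$ is always at most $\ell$. The learner can therefore stop only when this minimum equals $\ell$ and the proposal lies in $Opt$.

Consider a proposal made when $\gamma$ has size at most $k$ and the minimum of $est$ equals $\ell$. Then $R_{\ell-1}(\gamma)=\emptyset$, so Definition 5 gives $\#R_\ell(\gamma)>2k\,\#Opt$. Every member of $R_\ell(\gamma)$ minimises $est$. The proposal therefore lies in $Opt$ with probability less than $1/(2k)$. A union bound over the first $k$ proposals shows that the learner stops with cost at most $k$ with probability less than $1/2$. This is a contradiction.

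The time bound follows from Theorem 4. For circuits, replace the list by a circuit with constant output, using Lemma 1(3) to bound the lengths of its reasons. ∎

*Proof of Theorem 6.* (1) Under every hypothesis, the answer sets are $\emptyset$ and the sets
$$A_I=\{work,duty_1,\dots,duty_k\}\cup\{slot_i:i\in I\}$$
for the $k$-element sets $I\subseteq\{1,\dots,2k\}$. Both positive examples are always covered. The only reasons that can be valid are the pairs $\langle\emptyset,A_I\rangle$. The empty answer set has cost 0, so such a pair is valid for $H$ exactly when
$$H\subseteq\{w_i:1\le i\le2k,\ i\notin I\}.$$
Hence $\{w_0\}$ is a solution, and every other hypothesis of length at most $k$ is violating. So $\ell=k$.

Each reason is valid for exactly one $k$-element subset of $\{w_1,\dots,w_{2k}\}$. Therefore $\kappa(T_k)=\binom{2k}{k}$, and Theorem 1 gives the bound for ILASP2.

When a reason-driven learner stops, $R_{k-1}(\gamma)=\emptyset$, as in the proof of Theorem 5. Each reason is valid for only $k$ of the $(k-1)$-element subsets of $\{w_1,\dots,w_{2k}\}$. So the size of $\gamma$ is at least
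$$\binom{2k}{k-1}\Big/k=\binom{2k}{k}\Big/(k+1).$$

Finally, a circuit of polynomial size can compute the set $I$ of the first $k$ indices $i\ge1$ with $w_i\notin H$, and output $\langle\emptyset,A_I\rangle$. This circuit is complete, so Theorem 3 applies.

(2) Obtain $T'_k$ from $T_k$ by replacing the rule that chooses slots with
$$0\{meet\}1\leftarrow work.\qquad k\{slot_1,\dots,slot_{2k}\}k\leftarrow meet.\qquad 0\{u_j\}1\leftarrow meet.\quad(1\le j\le4k)$$
Let $A^*=\{work,duty_1,\dots,duty_k\}$. The pair $\langle\emptyset,A^*\rangle$ is valid for every hypothesis that omits $w_0$, and every hypothesis containing $w_0$ is a solution. So $\ell=k$ and $\kappa(T'_k)=1$.

Every hypothesis for which ILASP2 chooses a reason omits $w_0$ and has length at most $k$. It therefore has at least $2^{4k}$ other valid reasons, one for each choice of the atoms $u_j$. The probability that $\langle\emptyset,A^*\rangle$ is chosen in the first $\binom{2k}{k}\le4^k$ iterations is at most $4^{-k}$.

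Each of the other reasons is valid for just one $k$-element subset of $\{w_1,\dots,w_{2k}\}$. ILASP2 must remove all these subsets before it stops, and the claim follows. ∎

### A.5 Proofs of Theorems 2 and 7

**Lemma 4.** Let $F(y,z)$ be a Boolean circuit with $y\in\{0,1\}^r$. In polynomial time one can construct a listed propositional $ILP_{LAS}$ task $T_F$, hypotheses $H_y$ from $y$, and interpretations $A_z$ from $z$, with the following properties.

1. The hypotheses that cover the existential examples are exactly the $H_y$, and each has length $r$.
2. The reasons valid for $H_y$ are exactly the $A_z$ with $F(y,z)=1$.

*Proof.* By De Morgan's laws, we may assume that $F$ has binary AND and OR gates, and leaves labelled by literals. The search space consists of the facts $t_i$ and $f_i$ for $1\le i\le r$. There is an atom for each node of $F$, and $g_0$ is the atom for the output. The background knowledge consists of the following rules.

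- The choice rules $0\{on\}1$ and $0\{z_j\}1$, for each bit $z_j$ of $z$.
- For a leaf $g$ labelled $y_i$, $\neg y_i$, $z_j$ or $\neg z_j$, respectively the rule $g\leftarrow t_i$, $g\leftarrow f_i$, $g\leftarrow z_j$ or $g\leftarrow\mathtt{not}\ z_j$.
- For an AND gate $g$ with inputs $g',g''$, the rule $g\leftarrow g',g''$. For an OR gate, the rules $g\leftarrow g'$ and $g\leftarrow g''$.
- The rule $out\leftarrow on,g_0$.
- The rules $a\leftarrow out$, where $a$ ranges over the node atoms and all $t_i$ and $f_i$.
- The rules $ok_i\leftarrow t_i,\mathtt{not}\ f_i$ and $ok_i\leftarrow f_i,\mathtt{not}\ t_i$, for $1\le i\le r$.

There is one positive example, $\langle\{ok_1,\dots,ok_r\},\{on\}\rangle$, and one negative example, $\langle\{out\},\emptyset\rangle$.

Once $on$ and the $z_j$ are chosen, the rest of the program is stratified and has exactly one answer set. If $on$ is false, then $out$ is not derived, and $t_i$ and $f_i$ hold only when they are facts of $H$. So the positive example is covered exactly when $H$ has the form
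$$H_y=\{t_i:y_i=1\}\cup\{f_i:y_i=0\}.$$

Under $H_y$, the rules $a\leftarrow out$ cannot contribute to the first derivation of $out$. Hence $out$ is derived exactly when $on$ is chosen and $F(y,z)=1$. The answer set then consists of $on$, $out$, the chosen $z_j$, all node atoms, and all $t_i$ and $f_i$. It contains no $ok_i$. This set does not depend on $y$, and we call it $A_z$. ∎

*Proof of Theorem 2.* For membership, read the first string as a hypothesis $H$ with a witness for each existential example of infinite penalty. Read the second string as a refuter $\gamma$, treating an ill-formed string as one that returns no reasons. Accept if the first string is well formed, its witnesses are correct, and $\gamma$ exposes no example of infinite penalty for $H$. This is a polynomial-time predicate.

If $T$ is satisfiable, a solution with its witnesses is accepted against every $\gamma$. If $T$ is unsatisfiable, the promise gives a complete $\gamma$ of size at most $k$. By Lemma 1(3), we may assume that its description has polynomial length. In a listed task every finite estimate is at most $U=\ell$, so $s_\gamma$ is infinite everywhere. Every first string is then rejected against $\gamma$.

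For hardness, take an instance $x$ of a promise-$S_2^P$ problem with predicate $P$. Apply Lemma 4 to a circuit for $F(y,z)=\neg P(x,y,z)$. For a yes-instance, some $H_y$ has no valid reason, so it is a solution. For a no-instance, one $A_z$ is valid for every $H_y$. Then $T_F$ is unsatisfiable and $\kappa(T_F)=1$. Take $k=1$ for lists. For circuits, take a polynomial bound on the size of a circuit with constant output $A_z$. ∎

*Proof of Theorem 7.* We may assume that the polynomial time bounds are non-decreasing.

(1) Consider the $\Sigma_2^P$-complete problem of deciding $\exists z\,\forall v\,\varphi(z,v)$, where $v\in\{0,1\}^b$ and $b\ge1$. Put $k=(2bc)^{\lceil1/\varepsilon\rceil}$. Let $y=(y_0,v^1,\dots,v^k)$, where $y_0$ is a bit and each $v^i$ has $b$ bits. Define
$$F(y,z)=1\iff y\ne1\cdots1\ \text{ and }\ \Big(y_0=1\ \text{ or }\ \bigwedge_{i=1}^k\varphi(z,v^i)\Big).$$
The task $T_F$ has polynomial size, and $H_{1\cdots1}$ is a solution. So $\ell=kb+1$ and
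$$c\,\ell^{1-\varepsilon}\le2bc\,k^{1-\varepsilon}\le k.$$

Run the supposed algorithm on $T_F$ for the time allowed when $\kappa=1$. Accept if it outputs at most $k$ reasons and every $H_y$ with $y_0=0$ has a valid reason among them. One solver call checks this.

Suppose the formula is true, with witness $z$. Then $A_z$ is valid for every $H_y$ other than $H_{1\cdots1}$. So $\kappa(T_F)=1$, and we accept with probability at least $1/2$.

Suppose the formula is false, and the output has at most $k$ reasons. Let $A_{z^1},\dots,A_{z^j}$ be those of the form $A_z$. For each $i\le j$, choose $v^i$ so that $\varphi(z^i,v^i)$ is false, and choose the other $v^i$ arbitrarily. For $y=(0,v^1,\dots,v^k)$, no reason in the output is valid for $H_y$, so we reject. Hence $\Sigma_2^P\subseteq RP^{NP}$.

(2) Take a language in $S_2^P$ and apply the reduction from the proof of Theorem 2. Run the supposed algorithm for the time allowed when $\kappa=1$. Answer no exactly when it reports unsatisfiability within that time. On a no-instance it does so, because $\kappa(T_F)=1$. On a yes-instance it never does, because $T_F$ is satisfiable. Hence $S_2^P\subseteq P^{NP}$, and the reverse inclusion is known.

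(3) Given a formula $\exists y\,\forall z\,\varphi(y,z)$, apply Lemma 4 to $F=\neg\varphi$. The task $T_F$ is satisfiable exactly when the formula is true. Consider the learner with an empty list and $est=s_\emptyset$. Every $H_y$ minimises $est$. So if $T_F$ is satisfiable, some run of this learner proposes a solution at once and has cost 1.

Run the supposed algorithm for its polynomial time bound, and accept if its output is a solution. By Lemma 2(3), this can be checked in polynomial time with the solver. We accept a true formula with probability at least $1/2$, and we never accept a false one. Hence $\Sigma_2^P\subseteq RP^{NP}$. ∎
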